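\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hD}{\widehat{D}}

\title{A short proof of sparsistency for sparse\\ minimum Redundancy Maximum Relevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Naylor, Poignard,
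Climente-Gonz\'alez and Yamada: the minimum Redundancy Maximum Relevance (mRMR)
criterion, penalized by SCAD or MCP, has a consistent local minimizer, and this
minimizer discards the inactive features. The proof consists of a second moment
bound, a scalar inequality for the penalty, and the first order condition. It
needs neither exponential inequalities nor a localization step. Under weaker
growth conditions, it yields a faster rate, exact support recovery, and global
optimality of the minimizer. We also treat consistency without the minimum
signal condition. There, the original statement holds outside one boundary
regime, in which we give a counterexample.
\end{abstract}

\section{Introduction}

Sparse estimation can select features without a regression model if the loss is
built from a measure of dependence. The mRMR principle of \citet{peng2005}
rewards the dependence of each feature on the target and charges for dependence
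among the selected features. Its continuous versions include the HSIC-LASSO of
\citet{yamada2014}, the sparse HSIC regression of \citet{poignard2020}, and the
sparse mRMR (SmRMR) procedure of \citet{naylor2025}.

The main guarantee for SmRMR is sparsistency with a diverging number of features:
a consistent local minimizer exists, and it estimates the zero coefficients by
exact zeros with probability tending to one. This is Theorem~3.6 of
\citet{naylor2025}, with existence supplied by their Theorem~3.5. Their proof
starts from exponential deviation inequalities. The one for the Projection
Correlation is taken from \citet{liu2022}, and the one for HSIC is obtained by
comparing three V-statistics with U-statistics. Following \citet{fan2001} and
\citet{fan2004}, they then expand the criterion on a shrinking sphere and control
each term by union bounds. A second expansion handles the gradient.

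Other routes are known for related criteria. The closest to ours is that of
\citet{huang2007} for SCAD-penalized least squares. They compare the global
minimizer with the true parameter to get a preliminary rate, deduce that the
active coordinates lie where the penalty is flat, and sharpen the rate by a
decomposition into shells. With $s_n$ active features and tuning parameter
$\lambda_n$, this requires the smallest signal to dominate $\sqrt{s_n}\lambda_n$,
whereas the SmRMR theorem only assumes that it dominates $\lambda_n$.
\citet{yuzbasi2026} uses the same preliminary localization in fixed dimension.
\citet{kim2008} identify the global SCAD least squares estimator with the oracle
estimator for well-conditioned designs; see \citet{zhang2012} for a general
theory of global solutions. \citet{loh2015} absorb the concavity of the penalty
into the curvature of the loss, which must be large enough for that purpose.
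\citet{loh2017} and \citet{gauss2026} solve the problem on the true support and
verify that the solution extends.

In this paper, we obtain the rate in a single pass. Under the minimum signal
condition, moving an active coefficient any distance $d$ from its true value
lowers the penalty by at most $o(1)d^2$. The loss absorbs this amount on the whole
parameter space, so there is nothing to localize. On the probabilistic side,
second moments suffice, and one count of repeated indices bounds them for both
association measures. The other ingredients are borrowed. The comparison with the
true parameter and the Frobenius bound for the Gram matrix are used as in
\citet{huang2007}, the slope argument that produces zeros is due to
\citet{fan2001}, and counting indices is classical for V-statistics
\citep{serfling1980}. Every step is proved below. The knockoff procedure of
\citet{naylor2025} is a separate matter, which we do not discuss.

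Section~\ref{sec:framework} defines the criterion, and Section~\ref{sec:asymp}
states the results and compares them with the original ones.
Appendices~\ref{app:prelim}, \ref{app:cons} and~\ref{app:spars} contain the whole
proof of the main theorem. Appendix~\ref{app:edge} concerns only the case without
a minimum signal condition.

\medskip
\noindent\textbf{\emph{Notations.}} We write $\|\cdot\|_q$ for the $\ell_q$ norm,
$\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius inner product
and norm, $\|W\|_{L^2}=(\Eb W^2)^{1/2}$, and $x_+=\max(x,0)$. A set used as a
subscript selects coordinates. Estimators need only be defined on events of
probability tending to one. If a choice of minimizer is not measurable, $O_p$ and
$o_p$ refer to outer probability.

\section{Framework}\label{sec:framework}

We observe $n$ independent copies $(X_{i0},\ldots,X_{ip_n})$, $1\le i\le n$, of
$(X_0,\ldots,X_{p_n})$. Here $X_0=Y$ is the target and the other variables are
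the features. Their law may depend on $n$.

\subsection{Penalized mRMR}

Let $D_{kl}$ be the association between $X_k$ and $X_l$, and $\hD_{kl}$ its
estimator, both defined in Subsection~\ref{sec:assoc}. With $k,l$ running from
$1$ to $p_n$, put
\[
D_{XX}=(D_{kl}),\qquad D_{XY}=(D_{k0}),\qquad K=(\hD_{kl}),\qquad J=(\hD_{k0}).
\]
Up to a factor $n$ and an additive constant, the SmRMR criterion is
\begin{equation}\label{eq:crit}
Q_n(\theta)=\tfrac12\theta^\top K\theta-J^\top\theta+\sum_{k=1}^{p_n}P(\theta_k),
\qquad \theta\in\Rb_+^{p_n}.
\end{equation}
The penalty $P$ is the LASSO \citep{tibshirani1996}, SCAD \citep{fan2001} or MCP
\citep{zhang2010}. These are defined on $\Rb_+$ by $P(0)=0$ and, respectively,
\[
P'(x)=\lambda_n,\qquad
P'(x)=\min\Big\{\lambda_n,\frac{(c\lambda_n-x)_+}{c-1}\Big\},\qquad
P'(x)=\Big(\lambda_n-\frac xc\Big)_+ ,
\]
where $\lambda_n\ge0$, and the fixed constant $c$ exceeds $2$ for SCAD and $0$ for
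MCP. In all cases $0\le P'\le\lambda_n$. SCAD and MCP also satisfy
\begin{equation}\label{eq:pen}
P'(x)\ge\lambda_n-x/c\quad\text{for }x\ge0,\qquad\qquad
P'(x)=0\quad\text{for }x\ge c\lambda_n.
\end{equation}

\subsection{Association measures}\label{sec:assoc}

The two measures used in SmRMR have a common form. To each variable $X_k$, attach
an array $A^k_{ijr}\in[0,1]$, symmetric in $i,j$, as follows.
\begin{itemize}
\item[(i)] For the Hilbert-Schmidt Independence Criterion (HSIC) of
\citet{gretton2005}, $A^k_{ijr}$ is the value at $(X_{ik},X_{jk})$ of a given
kernel with values in $[0,1]$. It does not depend on $r$.
\item[(ii)] For the Projection Correlation of \citet{zhu2017}, $\pi A^k_{ijr}$ is
the angle between $X_{ik}-X_{rk}$ and $X_{jk}-X_{rk}$, taken to be zero if either
difference vanishes.
\end{itemize}
Let $A^k_r=(A^k_{ijr})_{i,j}$ and $H=I_n-n^{-1}\mathbf 1\mathbf 1^\top$. For
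$\bi=(i,j,u,v,r)$, set
\[
f^{kl}_{\bi}=A^k_{ijr}\big(A^l_{ijr}-A^l_{ivr}-A^l_{ujr}+A^l_{uvr}\big).
\]
The empirical and population covariances are
\begin{equation}\label{eq:cov}
\hC_{kl}=\frac1{n^3}\sum_{r=1}^n\langle HA^k_rH,HA^l_rH\rangle_F
=\frac1{n^5}\sum_{\bi\in\{1,\ldots,n\}^5}f^{kl}_{\bi},
\qquad C_{kl}=\Eb f^{kl}_{(1,2,3,4,5)}.
\end{equation}
The second expression for $\hC_{kl}$ follows by dropping the projections $H$ from
the first factor and writing out the second. In case (i), $C_{kl}$ is
$\mathrm{HSIC}(X_k,X_l)$. In case (ii), it is the squared Projection Covariance
divided by $\pi^2$. The normalized HSIC and the squared Projection Correlation,
with their V-statistic estimators, are therefore
\[
D_{kl}=\frac{C_{kl}}{(C_{kk}C_{ll})^{1/2}},\qquad
\hD_{kl}=\frac{\hC_{kl}}{(\hC_{kk}\hC_{ll})^{1/2}},
\]
where $0/0=0$. Since $(\hC_{kl})$ is a Gram matrix, $|\hD_{kl}|\le1$.

\section{Asymptotic properties}\label{sec:asymp}

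Let $\theta_0\in\Rb_+^{p_n}$ be the pseudo-true parameter, which may depend on
$n$. Write $\Sc$ for its support, $s_n\ge1$ for the size of $\Sc$, and
\[
m_n=\min_{k\in\Sc}\theta_{0k},\qquad r_n=\sqrt{p_ns_n/n}.
\]
The constants in the following conditions do not depend on $n$.

\begin{assumption}\label{as:score}
$D_{XX}\theta_0=D_{XY}$.
\end{assumption}
\begin{assumption}\label{as:eig}
The eigenvalues of $D_{XX}$ lie in $[\mu,\overline\mu]$, where
$0<\mu\le\overline\mu<\infty$.
\end{assumption}
\begin{assumption}\label{as:norm}
The normalizing factors satisfy $C_{kk}\ge\kappa>0$ for $0\le k\le p_n$.
\end{assumption}
\begin{assumption}\label{as:min}
$\lambda_n=o(m_n)$.
\end{assumption}

Assumptions~\ref{as:score}, \ref{as:eig} and~\ref{as:min} are contained in
Assumptions~3.1, 3.2 and~3.4 of \citet{naylor2025}. Assumption~\ref{as:norm}
spells out a uniformity that is implicit there: the normalizing factors are taken
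to be positive, and the deviation bound
$\Pb(|\hD_{kl}-D_{kl}|>\epsilon)=O(e^{-c_1n\epsilon^2})$ is applied with the same
constants to all pairs. One could take the uniformity of these constants as the
hypothesis instead. Our results would be unchanged, because we use
Assumption~\ref{as:norm} only to get
$\max_{k,l}\|\hD_{kl}-D_{kl}\|_{L^2}=O(n^{-1/2})$, which also follows by
integrating that bound.

Some uniformity is unavoidable. Take HSIC with a Gaussian kernel, two independent
Bernoulli$(n^{-2})$ features, and either $Y=X_1$ or $Y=X_2$. Then $D_{XX}=I_2$,
and $\theta_0$ is $(1,0)^\top$ or $(0,1)^\top$. In both models the sample is
identically zero with probability at least $1-2/n$, so no estimator is consistent
in both.

We begin with consistency.

\begin{theorem}\label{th:cons}
Let Assumptions~\ref{as:score}--\ref{as:norm} hold and $p_n^2=o(n)$. With
probability tending to one, $Q_n$ attains its minimum on $\Rb_+^{p_n}$. Every
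sequence $\hth$ of global minimizers satisfies:
\begin{itemize}
\item[(i)] $\|\hth-\theta_0\|_2=O_p(r_n)$ for SCAD and MCP, under
Assumption~\ref{as:min};
\item[(ii)] $\|\hth-\theta_0\|_2=O_p(r_n+\sqrt{s_n}\lambda_n)$ for all three
penalties.
\end{itemize}
\end{theorem}

The second result identifies the selected features.

\begin{theorem}\label{th:spars}
Consider SCAD or MCP. Let Assumptions~\ref{as:score}--\ref{as:min} hold, with
$p_n^2=o(n)$ and $r_n=o(\lambda_n)$. Let $\hth$ be any sequence of local
minimizers of $Q_n$ such that $\|\hth-\theta_0\|_2=o_p(\lambda_n)$, for instance
the global minimizers of Theorem~\ref{th:cons}. With probability tending to one,
\[
\hth_{\Sc^c}=0,\qquad \hth_k>0\ \text{ for all }k\in\Sc,\qquad
\hth_\Sc=K_{\Sc\Sc}^{-1}J_\Sc .
\]
\end{theorem}

These statements contain the main theorem of \citet{naylor2025}. Their rate,
defined for $p_n\ge2$, is
\[
\nu_n=\sqrt{p_ns_n^2\log(p_n)/n}=r_n\sqrt{s_n\log p_n}.
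\]
Their Theorem~3.6 assumes $p_n^2s_n\log p_n=o(n)$, $\nu_n=o(\lambda_n)$,
$\lambda_n\to0$, and regularity conditions on $P$. It concludes that the
$\nu_n$-consistent local minimizer of their Theorem~3.5 vanishes on $\Sc^c$ with
probability tending to one. The first two hypotheses imply $p_n^2=o(n)$ and
$r_n=o(\lambda_n)$. Since $r_n=O(\nu_n)$, Theorem~\ref{th:cons}(i) supplies such a
minimizer, and Theorem~\ref{th:spars} applies to every such minimizer. It also
shows that this minimizer is the oracle estimator and the unique global
minimizer, with probability tending to one.

Their Theorem~3.5 is also stated on its own, without Assumption~\ref{as:min}. Its
hypotheses include $a_n:=\max_{k\in\Sc}P'(\theta_{0k})=O(n^{-1/2})$, and it
asserts the existence of a local minimizer with error $O_p(\nu_n)$. For the LASSO,
$a_n=\lambda_n$, so Theorem~\ref{th:cons}(ii) proves this with the rate $r_n$. For
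SCAD and MCP, the assertion needs a correction when the smallest signal sits at
the point $c\lambda_n$ where the penalty becomes flat.

\begin{proposition}\label{pr:edge}
Consider SCAD or MCP, with any admissible $c$.
\begin{itemize}
\item[(i)] Let Assumptions~\ref{as:score}--\ref{as:norm} hold, with $p_n^2=o(n)$
and $a_n=O(n^{-1/2})$. Suppose that no subsequence satisfies both
\begin{equation}\label{eq:edge}
\lambda_n/r_n\to\infty\qquad\text{and}\qquad m_n=c\lambda_n+O(r_n).
\end{equation}
Then some sequence of local minimizers has
$\|\hth-\theta_0\|_2=O_p(\sqrt{s_n}\,r_n)$, which is $O_p(\nu_n)$.
\item[(ii)] There is a model in the regime \eqref{eq:edge} that satisfies
Assumption~\ref{as:norm} and all hypotheses of Theorem~3.5 of \citet{naylor2025},
and in which no sequence of local minimizers is consistent.
\end{itemize}
\end{proposition}

In the regime \eqref{eq:edge}, the original proof expands the penalty to second
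order across a jump of $P''$. Assumption~\ref{as:min} excludes this regime, so the
main theorem is unaffected.

\section{Conclusion}

Sparsistency of SmRMR follows from the mean square accuracy of the estimated
associations and from the shape of the penalty. The flat tail makes the global
minimizer consistent, and the slope near the origin removes the inactive
coordinates. When $p_n^2=o(n)$, every tuning sequence with
$r_n\ll\lambda_n\ll m_n$ recovers the support, with no condition linking the
concavity of the penalty to the eigenvalues of $D_{XX}$.

\appendix

\section{Preliminary results}\label{app:prelim}

From now on we drop the index $n$ from $p_n$, $s_n$, $m_n$ and $\lambda_n$, and we
put $z=J-K\theta_0$. The following lemma is the only probabilistic input to
Theorems~\ref{th:cons} and~\ref{th:spars}.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:score}--\ref{as:norm},
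$\|K-D_{XX}\|_F=O_p(p/\sqrt n)$ and $\|z\|_2=O_p(r_n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov},
\begin{equation}\label{eq:count}
\Eb(\hC_{kl}-C_{kl})^2
=\frac1{n^{10}}\sum_{\bi,\bj}
\Eb\big[(f^{kl}_{\bi}-C_{kl})(f^{kl}_{\bj}-C_{kl})\big]
\le\frac{16}{n}\binom{10}{2}\le\frac{27^2}{n}.
\end{equation}
Indeed, a term with ten distinct indices vanishes by independence. The proportion
of other terms is at most $\binom{10}2/n$, and each is at most $16$ because
$|f^{kl}_\bi|\le2$.

Next we normalize. Put $U_{kl}=\hC_{kl}/\sqrt{C_{kk}C_{ll}}$, so that
$U_{kl}=\hD_{kl}\sqrt{U_{kk}U_{ll}}$. Since $|\hD_{kl}|\le1$ and
$\sqrt{U_{kk}U_{ll}}$ lies between $U_{kk}$ and $U_{ll}$,
\[
|\hD_{kl}-D_{kl}|\le|U_{kl}-D_{kl}|+|U_{kk}-1|+|U_{ll}-1|.
\]
Applying \eqref{eq:count} and Assumption~\ref{as:norm} to each term gives
$\|\hD_{kl}-D_{kl}\|_{L^2}\le\delta_n:=81/(\kappa\sqrt n)$. Hence
$\Eb\|K-D_{XX}\|_F^2\le p^2\delta_n^2$, and Markov's inequality gives the first
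claim.

By Assumption~\ref{as:score},
$z_k=(\hD_{k0}-D_{k0})-\sum_{l\in\Sc}\theta_{0l}(\hD_{kl}-D_{kl})$. The triangle
inequality in $L^2$ yields $\Eb\|z\|_2^2\le p\delta_n^2(1+\|\theta_0\|_1)^2$, so
it remains to show that $\|\theta_0\|_1=O(\sqrt s)$. Keeping the law fixed and
letting the sample size grow in \eqref{eq:count} shows that $(C_{kl})$ is a limit
of Gram matrices. Thus $(D_{kl})_{0\le k,l\le p}$ is positive semidefinite. Its
quadratic form at $(1,-\theta_0)$ equals $1-\theta_0^\top D_{XX}\theta_0$, by
Assumption~\ref{as:score}. Therefore $\mu\|\theta_0\|_2^2\le1$ and
$\|\theta_0\|_1\le\sqrt{s/\mu}$.
\end{proof}

\section{Proofs}\label{app:proofs}

Let $\Ec_n$ be the event that all eigenvalues of $K$ lie in
$[\mu/2,2\overline\mu]$. Since $p^2=o(n)$, Lemma~\ref{lem:noise} gives
$\Pb(\Ec_n)\to1$. We work on this event.

\subsection{Proof of Theorem \ref{th:cons}}\label{app:cons}

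The function $Q_n$ is continuous and coercive, so it has a global minimizer
$\hth=\theta_0+h$. Expand the inequality $Q_n(\hth)\le Q_n(\theta_0)$ and discard
the non-negative penalties outside $\Sc$:
\begin{equation}\label{eq:basic}
\frac\mu4\|h\|_2^2\le\frac12h^\top Kh
\le\|z\|_2\|h\|_2+\sum_{k\in\Sc}\big\{P(\theta_{0k})-P(\hth_k)\big\}.
\end{equation}

(i) By Assumption~\ref{as:min}, $m>c\lambda$ for large $n$. Then, for all
$k\in\Sc$ and all $x\ge0$,
\begin{equation}\label{eq:key}
P(\theta_{0k})-P(x)\le\eta_n(\theta_{0k}-x)^2,
\qquad\text{where }\eta_n=\frac{c\lambda^2}{(m-c\lambda)^2}\to0.
\end{equation}
Indeed, if $x\ge c\lambda$, the left side is zero. If $x<c\lambda$, it is at most
$P(c\lambda)\le c\lambda^2$, while $\theta_{0k}-x\ge m-c\lambda$. So the sum in
\eqref{eq:basic} is at most $\eta_n\|h\|_2^2$. As soon as $\eta_n\le\mu/8$, we get
$\|h\|_2\le8\|z\|_2/\mu=O_p(r_n)$.

(ii) Since $P$ is $\lambda$-Lipschitz, the sum in \eqref{eq:basic} is at most
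$\lambda\sqrt s\|h\|_2$. Hence $\|h\|_2\le4(\|z\|_2+\lambda\sqrt s)/\mu$.\qed

\subsection{Proof of Theorem \ref{th:spars}}\label{app:spars}

Write $\hth=\theta_0+h$. At a positive coordinate of a local minimizer, the
partial derivative of $Q_n$ vanishes:
\begin{equation}\label{eq:foc}
P'(\hth_k)=(J-K\hth)_k=(z-Kh)_k .
\end{equation}
Suppose that $\hth_k>0$ for some $k\notin\Sc$. Then $\hth_k=h_k$, and
\eqref{eq:pen} and \eqref{eq:foc} give
\[
\lambda\le P'(\hth_k)+h_k/c\le\|z\|_2+(2\overline\mu+1/c)\|h\|_2 .
\]
The last expression does not depend on $k$ and is $o_p(\lambda)$. Thus
$\Pb(\hth_{\Sc^c}=0)\to1$.

By Assumption~\ref{as:min}, we also have
$\min_{k\in\Sc}\hth_k\ge m-\|h\|_2>c\lambda$ with probability tending to one. On
these two events, \eqref{eq:foc} for $k\in\Sc$ reads
$K_{\Sc\Sc}\hth_\Sc=J_\Sc$.\qed

\subsection{Proof of Proposition \ref{pr:edge}}\label{app:edge}

(i) We must show that the distance from $\theta_0$ to the set of local minimizers
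is $O_p(\sqrt s\,r_n)$. It suffices to do so along a further subsequence of any
given subsequence. We may therefore assume that either $\lambda=O(r_n)$ or
$\lambda/r_n\to\infty$. Theorem~\ref{th:cons}(ii) settles the first case.

In the second case, the exclusion of \eqref{eq:edge} gives
$|m-c\lambda|/r_n\to\infty$. By \eqref{eq:pen}, $c\lambda-m\le ca_n=O(r_n)$, so in
fact $(m-c\lambda)/r_n\to+\infty$. Let $\hth=\theta_0+h$ minimize $Q_n$ over the
closed set
\[
\{\theta\in\Rb_+^p:\ \theta_k\ge c\lambda\text{ for all }k\in\Sc\},
\]
which contains $\theta_0$ for large $n$. Then \eqref{eq:basic} holds and its sum
is zero, so $\|h\|_2\le4\|z\|_2/\mu=O_p(r_n)$. With probability tending to one,
$\|h\|_2<m-c\lambda$. The added constraints are then inactive, and $\hth$ is a
local minimizer on $\Rb^p_+$.

\medskip
(ii) The example uses two nearly collinear features. A related deterministic
example for MCP appears in Appendix~A.5 of \citet{huang2013}.

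Choose $q\in(0,1)$ with $2(1-q^4)<1/c$. Let $Y,\xi_1,\xi_2$ be independent random
signs with means $0,q,q$, and set $X_k=Y\xi_k$ for $k=1,2$. Use HSIC with a fixed
Gaussian kernel. On $\{-1,1\}$ this kernel has the form $\alpha+\beta xx'$ with
$\beta>0$, so $D_{kl}$ and $\hD_{kl}$ are the squared population and sample
Pearson correlations. Hence
\[
D_{10}=D_{20}=q^2,\qquad D_{12}=q^4,\qquad
\theta_0=(t,t)^\top\ \text{ with }\ t=q^2/(1+q^4),
\]
and Assumptions~\ref{as:score}--\ref{as:norm} hold. For $n>1/t$, take
$c\lambda=t-1/n$, so that \eqref{eq:edge} holds. The point $\theta_0$ is the unique
minimizer of the population loss and is interior to $\Rb_+^2$. Both $P'$ and $P''$
vanish on $(c\lambda,\infty)$, an interval containing $t$. This verifies the
penalty conditions in Assumption~3.3 of \citet{naylor2025}, and their growth
condition holds because $p=s=2$.

Suppose that local minimizers $\hth=\theta_0+h$ satisfy $h=o_p(1)$. With
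probability tending to one, $K_{11}=K_{22}=1$, $2(1-K_{12})<1/c$, and both
coordinates of $\hth$ exceed $t/2$. For either penalty, $P$ is concave and
$P''\le-1/c$ on $(t/2,c\lambda)$. If a coordinate of $\hth$ were below $c\lambda$,
the function $u\mapsto Q_n(\hth_1+u,\hth_2-u)$ would therefore be strictly concave
near $0$, which is impossible at a local minimum. So both coordinates are at least
$c\lambda$, and \eqref{eq:foc} gives
\[
z_1=h_1+K_{12}h_2\ge-2/n\qquad\text{with probability tending to one.}
\]
On the other hand, the sample means of $Y,X_1,X_2$ are $O_p(n^{-1/2})$. With bars
denoting sample means, it follows that
\[
z_1=(\overline{\xi_1})^2-t-t\,(\overline{\xi_1\xi_2})^2+O_p(n^{-1}).
\]
By the central limit theorem and the delta method, $\sqrt n\,z_1$ has a centered
normal limit with variance $\mathrm{Var}\{2q\xi_1(1-tq\xi_2)\}$. This variance is
positive because the variable in braces takes both signs. Hence
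$\Pb(z_1\ge-2/n)\to1/2$, a contradiction.\qed

\end{document}
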